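# A Short Analysis of Multiscale Online Learning with MUSCADA

Claude

*Autonomous unpublished manuscript*

**Abstract.** For finitely many experts with known loss ranges, the algorithm MUSCADA of Pérez-Ortiz and Koolen [2022] has a second-order regret bound whose leading term scales with the range of the comparator. We give a short, self-contained proof of this guarantee for the unmodified algorithm and its two main tunings. The first tuning needs positive ranges; the second allows some to vanish. A quadratic bound on the exponential controls the algorithm's implicit variance term and lowers the constant from 4 to 2. One application of the AM–GM inequality shows that the learning rates of both tunings decrease. We also recover the constant-pseudoregret bounds for i.i.d. losses under Massart's condition.

## 1 Introduction

When experts incur losses of very different sizes, the regret against an expert should reflect that expert's own range. Bubeck et al. [2019], Foster et al. [2017], Cutkosky and Orabona [2018] and Chen et al. [2021] obtained worst-case guarantees of this kind. Pérez-Ortiz and Koolen [2022], henceforth PK, showed that one algorithm can be both multiscale and adaptive to easy data. Their central result has two halves. The regret is bounded in terms of an implicitly defined quantity $v_t$, and $v_t$ is bounded by a cumulative variance of the losses. This note simplifies the proofs of both halves.

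### 1.1 Setting

There are $K\ge2$ experts with known ranges $\sigma_k\ge0$. The largest is $\sigma_{\max}>0$ and the smallest is $\sigma_{\min}$. Fix a prior $\pi$ with positive entries in the probability simplex $\mathcal P(K)$. In round $t$, the learner plays $w_t\in\mathcal P(K)$ and then sees losses with $|\ell_{t,k}|\le\sigma_k$. The regret against expert $k$ is
$$R_{t,k}=\sum_{s\le t}\big(\langle w_s,\ell_s\rangle-\ell_{s,k}\big).$$
Products and powers of vectors are componentwise.

### 1.2 Main results

Section 2 recalls MUSCADA, its learning rates $\eta_{t,k}$, and the quantity $v_t=\sum_{s\le t}\Delta v_s$. Our theorems carry the numbers of their counterparts in PK.

**Theorem 1.1 (Regret bounds).** *The following hold for every loss sequence, round $t$ and expert $k$.*

1. *Suppose $\sigma_{\min}>0$, and let $\beta_k=\ln(1/\pi_k)+\ln(\sigma_k/\sigma_{\min})$. With Tuning 1,*
$$R_{t,k}\le A_k\sqrt{v_t}+B_k,\tag{1}$$
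*where*
$$A_k=2\sigma_k\sqrt{2\beta_k}+\sqrt2\,\sigma_{\min}\sum_j\frac{\pi_j}{\sqrt{\beta_j}},\qquad B_k=(4\beta_k+2)\sigma_{\max}+\sigma_k.$$

2. *Allow $\sigma_{\min}=0$, and let $\beta_k=\ln(1/\pi_k)$ and $\rho_k=\sigma_k^2/(32\sigma_{\max}^2)$. With Tuning 2,*
$$R_{t,k}\le2\sigma_k\sqrt{2v_t\big(\beta_k+\ln(1+\rho_kv_t)\big)}+\beta_kZ_k(v_t)+\sum_j\pi_jZ_j(v_t),\tag{2}$$
*where $Z_k(v)=\sigma_k\sqrt{v/(2\ln(1+\rho_kv))}$, with the limiting value $4\sigma_{\max}$ when $\rho_kv=0$.*

If $\max_j\pi_j=1-\varepsilon$, then every $\beta_j\ge\varepsilon$. Hence (1) gives $R_{t,k}\le\sqrt2(2+1/\varepsilon)\sigma_k\sqrt{v_t\beta_k}+O(1)$. In (2), the last two terms are $o(\sqrt{v_t})$ as $v_t\to\infty$.

**Theorem 1.2 (Variance bound).** *Suppose $0<\eta_{t-1,k}\le1/(2\sigma_{\max})$ for all $k$, as is the case for both tunings. Let $\tilde w_t$ be the distribution with $\tilde w_{t,k}\propto w_{t,k}\eta_{t-1,k}$. Then $\Delta v_t$ is well defined, and*
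$$0\le\Delta v_t\le2V_t\le2,\qquad\text{where}\quad V_t=\frac{\operatorname{var}_{\tilde w_t}(\ell_t)}{\langle\tilde w_t,\sigma^2\rangle}.$$

PK use the constant 4 here, and their Proposition G.1 gives 3.1. The bounds (1) and (2) are at least as strong as the explicit bounds derived in their Appendix C.2.

### 1.3 Approach and related work

The original analysis has two difficult steps, and we replace both.

*The variance bound.* PK pass to the Lagrangian dual of the potential (their Lemmas F.6–F.7) and derive an optimized exponential inequality (Lemma F.5). They then apply Jensen's inequality to an expression involving an inverse function, under a further tilted distribution (Lemma G.2), and solve the resulting inequality (Proposition G.1). We instead test one value. The increment $\Delta v_t$ is the root of a decreasing function, and that function is nonpositive at $2V_t$ because
$$e^{x-y}\le1+x+x^2-y/2\qquad(x\le1,\ \ 0\le y\le1/2).$$

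*The learning rates.* To show that the rates of Tuning 2 decrease, PK determine the sign of an expression containing a quintic polynomial times a logarithm (Lemma F.4). We write both tunings in terms of averages of $x^2/(1+\theta x)$ over $\theta$. Monotonicity then reduces to AM–GM, and the same formulas give the lower bounds on the rates.

The algorithm and the telescoping of its potential are due to PK, and the regularizer to Bubeck et al. [2019]. The displayed inequality is a relative of $e^{x-x^2}\le1+x$ for $x\ge-1/2$, used by Cesa-Bianchi et al. [2007] and Koolen and van Erven [2015]. In the same-scale setting, Luo [2026] gives a short analysis of a Squint variant that also has an implicit variance term shared by all experts. We know of no earlier simplification of the analysis of MUSCADA.

Section 2 describes the algorithm, and Section 3 states the consequences for stochastic data. Appendices A and B prove the main results using only elementary calculus. Appendix C proves the consequences.

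## 2 The MUSCADA Algorithm

For positive vectors $u$ and $\eta$, define
$$D_\eta(p,u)=\sum_k\frac{p_k\ln(p_k/u_k)-p_k+u_k}{\eta_k},\qquad \Phi(X,\eta)=\max_{p\in\mathcal P(K)}\big\{\langle p,X\rangle-D_\eta(p,u)\big\}.$$
Each summand of $D_\eta$ is nonnegative and vanishes only when $p_k=u_k$.

> **Figure 1: MUSCADA.** The inputs are $u\in(0,1)^K$ and positive functions $\eta_k(\cdot)$. Write $\eta_{t,k}=\eta_k(v_t)$. Start with $R_0=\mu_0=0$ and $v_0=0$. In round $t$:
>
> 1. Play the maximizer $w_t$ in $\Phi(R_{t-1}-\mu_{t-1},\eta_{t-1})$, and observe $\ell_t$.
> 2. Let $\Delta v_t$ be the solution $\delta$ of
> $$\Phi(R_t-\mu_{t-1}-\delta\,\eta_{t-1}\sigma^2,\ \eta_{t-1})=\Phi(R_{t-1}-\mu_{t-1},\ \eta_{t-1}).$$
> 3. Set $v_t=v_{t-1}+\Delta v_t$ and $\mu_t=\mu_{t-1}+\eta_{t-1}\sigma^2\Delta v_t$.

Put $\beta_k=\ln(1/u_k)>0$. After rescaling their arguments, both of PK's tunings have the form
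$$\eta_k(v)=\frac{h_k(\rho_kv)}{2\sigma_{\max}},\qquad h_k=\big(\sqrt{F_k}\big)',$$
with the following parameters.

| | $u_k$ | $\rho_k$ | $F_k(x)$ |
|---|---|---|---|
| Tuning 1 | $\pi_k\dfrac{\sigma_{\min}}{\sigma_k}$ | $\dfrac{\sigma_k^2}{8\sigma_{\max}^2\beta_k}$ | $\dfrac{x^2}{1+x}$ |
| Tuning 2 | $\pi_k$ | $\dfrac{\sigma_k^2}{32\sigma_{\max}^2}$ | $(1+x)\ln(1+x)-x+\dfrac{x^2}{2+x/\beta_k}$ |

In PK's notation, $1/\rho_k$ is $\gamma_k$ for Tuning 1 and $\alpha_k$ for Tuning 2. Theorem 1.1 rests on the next two statements.

**Lemma 2.1.** *For both tunings, each $\eta_k(\cdot)$ is positive and nonincreasing, with $\eta_k(0)=1/(2\sigma_{\max})$.*

**Proposition 2.2.** *For any learning rates with the properties in Lemma 2.1,*
$$R_{t,k}\le\sigma_k^2\int_0^{v_t}\eta_k(v)\,dv+\frac{\beta_k}{\eta_{t,k}}+\sum_j\frac{u_j}{\eta_{t,j}}+\sigma_k-2\sigma_{\max}.\tag{3}$$

## 3 Luckiness

Suppose now that the loss vectors are i.i.d. Let $k^*$ minimize the expected loss, and put $d_k=\mathbf E[\ell_{t,k}-\ell_{t,k^*}]$. *Massart's condition* holds with constant $c_{\rm M}$ if $\mathbf E[(\ell_{t,k}-\ell_{t,k^*})^2]\le c_{\rm M}d_k$ for all $k$.

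**Theorem 3.1.** *Assume Massart's condition and $\sigma_{\min}>0$. With Tuning 1, for all $t$,*
$$\mathbf E[R_{t,k^*}]\le4c_{\rm M}MA_{k^*}^2+2B_{k^*},\qquad\text{where}\quad M=\max_{i,j}\frac{\sqrt{\beta_i/\beta_j}}{\sigma_i\sigma_j}.$$

Compared with the explicit bound in PK's Appendix E.1, the first term is at most half as large and the second is the same.

**Theorem 3.2.** *For i.i.d. losses and Tuning 2, there is a constant $C$, depending only on $\pi_{k^*}$, such that for all $t$,*
$$\mathbf E[R_{t,k^*}]\le C\sum_{k:\,d_k>0}\frac{\sigma_{\max}^2}{d_k}\ln\frac{4\sigma_{\max}}{d_k}.$$

## 4 Discussion

In the multiscale setting, the corrections $y_k=\eta_k^2\sigma_k^2\delta$ differ across experts, so they cannot be factored out of the equation defining $\Delta v_t$. At the test value $\delta=2V_t$, however, they are all at most $1/2$. Half of each correction then absorbs its own quadratic error, and the other half pays for the variance.

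We do not claim that the resulting constant 2 is optimal. PK's optimistic variant and their conjecture on zero-sum games are not treated here.

## A Variance Bound, Proof of Theorem 1.2

**Lemma A.1.** *If $x\le1$ and $0\le y\le1/2$, then $e^{x-y}\le1+x+x^2-y/2$.*

*Proof.* Let $z=x-y$. If $z\ge0$, then $z\le x\le1$ and $e^z-1-z\le z^2\le x^2$. If $z<0$, then $e^z-1-z\le z^2/2\le x^2+y^2$. In both cases $e^z\le1+x+x^2-y+y^2$, and $y^2\le y/2$. ∎

*Proof of Theorem 1.2.* Fix a round and write $X=R_{t-1}-\mu_{t-1}$, $\eta=\eta_{t-1}$, $\ell=\ell_t$, $\tilde w=\tilde w_t$ and $V=V_t$. We have $V\le1$, because $\operatorname{var}_{\tilde w}(\ell)\le\langle\tilde w,\ell^2\rangle\le\langle\tilde w,\sigma^2\rangle$.

*The equation for $\Delta v_t$.* Choose $a\in\mathbb R$ so that the numbers
$$w_k=u_ke^{\eta_k(X_k-a)}\tag{4}$$
sum to one. Substituting $X_k=a+\ln(w_k/u_k)/\eta_k$ gives the standard identity
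$$\langle p,X\rangle-D_\eta(p,u)=a+\sum_k\frac{w_k-u_k}{\eta_k}-D_\eta(p,w)\qquad(p\in\mathcal P(K)).$$
Thus $w=w_t$ is the unique maximizer, and the right-hand side equals $\Phi(X,\eta)-D_\eta(p,w)$. Step 2 of the algorithm therefore asks for a root of
$$g(\delta)=\max_{p\in\mathcal P(K)}\big\{\langle w-p,\ell\rangle-\delta\langle p,\eta\sigma^2\rangle-D_\eta(p,w)\big\}.$$
This function is finite and convex on $\mathbb R$, hence continuous. It is strictly decreasing, because the maximizer at any $\delta$ again has the form (4), so that $\langle p,\eta\sigma^2\rangle>0$. Taking $p=w$ gives $g(0)\ge0$. It remains to show that $g(2V)\le0$.

*Testing $\delta=2V$.* Put
$$\lambda=\langle\tilde w,\ell\rangle,\qquad x_k=\eta_k(\lambda-\ell_k),\qquad y_k=\eta_k^2\sigma_k^2\delta.$$
Since $\langle w-p,\ell\rangle=\sum_k(p_k-w_k)x_k/\eta_k$, for every $\delta$ we have
$$\begin{aligned}g(\delta)&=\max_p\sum_k\frac{p_k\big(1+x_k-y_k-\ln(p_k/w_k)\big)-w_k(1+x_k)}{\eta_k}\\&\le\sum_k\frac{w_k}{\eta_k}\big(e^{x_k-y_k}-1-x_k\big).\end{aligned}\tag{5}$$
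The inequality is $1+r\le e^r$, applied in each term with $p_k>0$. Terms with $p_k=0$ satisfy it trivially.

Now take $\delta=2V\le2$. Because $\eta_k\le1/(2\sigma_{\max})$, we have $x_k\le1$ and $0\le y_k\le1/2$. Lemma A.1 gives
$$g(2V)\le\sum_k\frac{w_k}{\eta_k}\Big(x_k^2-\frac{y_k}2\Big)=\sum_kw_k\eta_k\big((\ell_k-\lambda)^2-V\sigma_k^2\big)=0,$$
where the last equality is the definition of $V$. ∎

**Remark A.2.** The argument also gives the two refinements in PK's Proposition G.1. Neither is needed below.

First, suppose only that $\eta_k\sigma_k\le1/2$ for all $k$. Taking $\lambda=0$ and using the second moment in place of the variance gives $\Delta v_t\le2\langle\tilde w,\ell^2\rangle/\langle\tilde w,\sigma^2\rangle$.

Second, return to the hypothesis of Theorem 1.2. Since $(x-y)^2/2\le\frac23x^2+2y^2$, the case split in Lemma A.1 also gives $e^z-1-z\le(e-2)x^2+2y^2$. Use this in (5) at $\delta=\Delta v_t$, where $y_k^2\le y_k\Delta v_t/4$. The result is
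$$\Delta v_t\le(e-2)V_t+\tfrac12(\Delta v_t)^2\le0.72\,V_t+2V_t^2.$$

## B Algorithm Analysis

### B.1 Monotone learning rates, proof of Lemma 2.1

*Proof.* Drop the index $k$. In both tunings,
$$F(x)=x^2\,\mathbf E[q],\qquad q=\frac1{1+\theta x}\in(0,1],$$
for a bounded random variable $\theta\ge0$. For Tuning 1, take $\theta=1$. For Tuning 2, Taylor's formula gives
$$(1+x)\ln(1+x)-x=x^2\int_0^1\frac{1-\theta}{1+\theta x}\,d\theta.$$
So the law of $\theta$ is the measure $(1-\theta)\,d\theta$ on $[0,1]$, which has mass $1/2$, plus an atom of mass $1/2$ at $1/(2\beta)$.

Differentiating $x^2/(1+\theta x)$ under the expectation gives
$$F'=x\big(\mathbf E[q]+\mathbf E[q^2]\big),\qquad F''=2\,\mathbf E[q^3],\qquad h=\frac{\mathbf E[q]+\mathbf E[q^2]}{2\sqrt{\mathbf E[q]}}.\tag{6}$$
Thus $h$ is positive and continuous on $[0,\infty)$, with $h(0)=1$. By AM–GM and $q\le1$,
$$(F')^2\ge4x^2\,\mathbf E[q]\,\mathbf E[q^2]\ge4x^2\,\mathbf E[q]\,\mathbf E[q^3]=2FF''.$$
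Hence $h'=\big(2FF''-(F')^2\big)/(4F^{3/2})\le0$ for $x>0$. ∎

The concavity of $\sqrt F$ just proved is also an instance of the closure of complete Bernstein functions under geometric means [Schilling et al., 2012].

### B.2 Untuned regret bound, proof of Proposition 2.2

*Proof.* Lowering $\eta$ raises $D_\eta$ and so lowers $\Phi$. By the definition of $\Delta v_t$,
$$\Phi(R_t-\mu_t,\eta_t)\le\Phi(R_t-\mu_t,\eta_{t-1})=\Phi(R_{t-1}-\mu_{t-1},\eta_{t-1})\le\dots\le\Phi(0,\eta_0)\le0.$$
Taking $p$ to be the point mass on $k$ in the leftmost maximum gives
$$R_{t,k}\le\mu_{t,k}+\frac{\beta_k-1}{\eta_{t,k}}+\sum_j\frac{u_j}{\eta_{t,j}}.$$
Since $\eta_k(\cdot)$ is nonincreasing and $0\le\Delta v_s\le2$,
$$\eta_{s-1,k}\Delta v_s\le\int_{v_{s-1}}^{v_s}\eta_k(v)\,dv+2(\eta_{s-1,k}-\eta_{s,k}).$$
Sum over $s$, multiply by $\sigma_k^2$, and use $2\sigma_k^2\eta_{0,k}\le\sigma_k$ to get
$$\mu_{t,k}\le\sigma_k^2\int_0^{v_t}\eta_k(v)\,dv+\sigma_k.\tag{7}$$
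Together with $1/\eta_{t,k}\ge2\sigma_{\max}$, this proves (3). ∎

### B.3 Tuning, proof of Theorem 1.1

*Proof.* We bound the terms of (3). The integral term vanishes if $\sigma_k=0$. Otherwise,
$$\sigma_k^2\int_0^v\eta_k=\frac{\sigma_k^2\sqrt{F_k(\rho_kv)}}{2\sigma_{\max}\rho_k}.$$

*Tuning 1.* Here $F_k(x)\le x$. By (6), $h_k=\sqrt q\,(1+q)/2$ with $q=1/(1+x)$, so
$$\frac1{2\sqrt{1+x}}\le h_k(x)\le\frac1{\sqrt{1+x}}.\tag{8}$$
Using $\sqrt{1+x}\le1+\sqrt x$ and the value of $\rho_k$, we obtain
$$\sigma_k^2\int_0^v\eta_k\le\sigma_k\sqrt{2v\beta_k},\qquad\frac1{\eta_k(v)}\le4\sigma_{\max}+\sigma_k\sqrt{\frac{2v}{\beta_k}}.$$
Substitute these into (3). Since $u_j\sigma_j=\pi_j\sigma_{\min}$ and $\sum_ju_j\le1$, the result is (1).

*Tuning 2.* The definition of $F_k$ gives $F_k(x)\le x(\ln(1+x)+\beta_k)$ and $F_k'(x)\ge\ln(1+x)$. Also $F_k(x)\le xF_k'(x)$, by (6). Hence
$$h_k(x)=\frac{F_k'(x)}{2\sqrt{F_k(x)}}\ge\frac12\sqrt{\frac{\ln(1+x)}x}.$$
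Using the value of $\rho_k$, we obtain
$$\sigma_k^2\int_0^v\eta_k\le2\sigma_k\sqrt{2v\big(\beta_k+\ln(1+\rho_kv)\big)},\qquad\frac1{\eta_k(v)}\le Z_k(v).\tag{9}$$
Both bounds also hold when $\rho_kv=0$. Substituting them into (3) and dropping the negative term $\sigma_k-2\sigma_{\max}$ gives (2). ∎

## C Luckiness

These two proofs follow PK's outline. The first is a self-bounding argument in the style of Gaillard et al. [2014]. The second bounds the weights directly, as in Mourtada and Gaïffas [2019]. Since $\ell_s$ is independent of $w_s$,
$$r:=\mathbf E[R_{t,k^*}]=\sum_{s\le t}\sum_kd_k\,\mathbf E[w_{s,k}]\ge0.\tag{10}$$

### C.1 Proof of Theorem 3.1

*Proof.* By (8), for all $i$, $j$ and $v$,
$$\frac{\eta_i(v)}{\sigma_j^2\eta_j(v)}\le\frac2{\sigma_j^2}\sqrt{\frac{1+\rho_jv}{1+\rho_iv}}\le\frac2{\sigma_j^2}\max\Big\{1,\sqrt{\rho_j/\rho_i}\Big\}\le2M.$$
A variance is at most the second moment about any point, so Theorem 1.2 gives
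$$\Delta v_s\le2\,\frac{\sum_iw_{s,i}\eta_{s-1,i}(\ell_{s,i}-\ell_{s,k^*})^2}{\sum_jw_{s,j}\eta_{s-1,j}\sigma_j^2}\le4M\sum_iw_{s,i}(\ell_{s,i}-\ell_{s,k^*})^2.$$
Independence, Massart's condition and (10) now give $\mathbf E[v_t]\le4c_{\rm M}Mr$. By (1), Jensen's inequality and AM–GM,
$$r\le2A_{k^*}\sqrt{c_{\rm M}Mr}+B_{k^*}\le\frac r2+2c_{\rm M}MA_{k^*}^2+B_{k^*}.$$
Rearranging proves the claim. ∎

### C.2 Proof of Theorem 3.2

*Proof.* A common rescaling of the losses and ranges leaves $w_t$ and $v_t$ unchanged, so assume $\sigma_{\max}=1$. Fix $k$ with $d=d_k\in(0,2]$. The constants $C_1$, $C_2$ and $C$ below depend only on $\pi_{k^*}$.

Let $t\ge1$. From $v_t\le2t$, (9) and $\ln(1+x)\ge x/(1+x)$, we get
$$1/\eta_{t,j}\le4\sqrt{1+t/16}\le5\sqrt t\qquad\text{for every }j.$$
Together with (7) and (9), this gives
$$b_t:=\mu_{t,k^*}+\beta_{k^*}/\eta_{t,k^*}\le C_1\sqrt{t\ln(1+t)}.$$
Put $T=C_2d^{-2}\ln(4/d)$. The function $\ln(1+t)/t$ decreases, and $\ln(1+T)\le\ln(1+C_2)+3\ln(4/d)$. So for $C_2$ large enough, $b_t\le td/4$ whenever $t\ge T$.

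Apply (4) in round $t+1$. The constraint $w_{t+1,k^*}\le1$ forces $a\ge R_{t,k^*}-b_t$. Since $\mu_{t,k}\ge0$ and $u_k\le1$, it follows that
$$w_{t+1,k}\le e^{-\eta_{t,k}(S_t-b_t)},\qquad S_t=\sum_{s\le t}(\ell_{s,k}-\ell_{s,k^*}).$$

Hoeffding's inequality [1963] states that a sum of $t$ independent variables, each confined to an interval of length $L$, falls at least $\epsilon>0$ below its mean with probability at most $e^{-2\epsilon^2/(tL^2)}$. With $L=4$, this gives $\mathbf P\{S_t\le td/2\}\le e^{-td^2/32}$. Splitting on this event, we find for $t\ge T$ that
$$\mathbf E[w_{t+1,k}]\le e^{-td^2/32}+e^{-d\sqrt t/20}.$$
Bound the first $\lceil T\rceil$ weights by one, and the sum of the rest by an integral:
$$\sum_{t\ge1}\mathbf E[w_{t,k}]\le\lceil T\rceil+\frac{32+800}{d^2}\le\frac C{d^2}\ln\frac4d.$$
Substituting into (10) and undoing the rescaling proves the claim. ∎
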